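# Multiclass Learning with Identifiable Corruptions in Time $2^{\tilde O(\sqrt d)}$: Linear Classifiers with Few Classes and Bounded-Precision Inputs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Efficient methods for learning from noisy or coarse labels usually invert the corruption process. Many processes determine the true label and still cannot be inverted, because they are singular or vary with the instance. We study all of them at once for $K$-class linear classifiers, under an arbitrary distribution on $d$-dimensional inputs with $b$-bit coordinates. We assume that the mean observation of each class lies in a known convex set, and that these sets are separated. We give a proper learner that runs in time $\exp(\mathrm{poly}(K)\cdot\tilde O(\sqrt{db}))$, where $\tilde O$ also hides logarithms of the accuracy, the separation and the observation length. For instance-dependent coarse labels the exponent is only polylogarithmic in $b$. We also prove a $2^{\Omega(\sqrt d)}$ Statistical Query lower bound, at error of order $1/\sqrt d$, for every fixed confusion matrix with distinct rows in which one row is a convex combination of the others. For three classes on the Boolean cube, this matches our running time up to logarithms in the exponent for every singular matrix with distinct rows.

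## CHAPTER 1. INTRODUCTION

### 1.1 Learning with Corrupted Labels

A $K$-class linear classifier is a function $c(x)=\arg\max_{j\in[K]}w_j\cdot x$, with ties going to the smallest index. We want to learn $c$ under an unknown distribution $D$ when, instead of $c(x)$, we see a noisy label or a set of candidate labels. The error of a hypothesis $h$ is always measured on the true labels, as $\Pr_{x\sim D}[h(x)\ne c(x)]$.

Under Random Classification Noise (RCN), label $i$ is observed as $j$ with probability $H_{ij}$. If $H$ is known and invertible, every Statistical Query (SQ) on the true labels can be simulated, and the problem is solved in polynomial time [Kea98], [DV08], [Dia+25a]. Fotakis et al. [Fot+21] gave such a simulation for information-preserving coarse labels.

Iakovidis [Iak] observed that for more than two classes a corruption can identify the true label without being invertible. He asked whether every identifiable case is solvable. He also left open the problems of learning from coarse labels that are not information preserving, from instance-dependent coarse labels, and from positive and unlabeled examples.

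### 1.2 Earlier Work

Polynomial time is unlikely in general. Diakonikolas, Ma, Ren and Tzamos [Dia+25a] proved a super-polynomial SQ lower bound for a singular $3\times3$ matrix. Diakonikolas, Iakovidis, Kane and Zarifis [Dia+25b] proved $d^{\Omega(K)}$ SQ lower bounds for RCN and coarse labels under the Gaussian distribution. These bounds leave a wide gap to exhaustive search, which is exponential in $d$.

The closest algorithms are for clean labels. Alman, Patel and Servedio [APS26] learn any function of $k$ halfspaces in time $2^{\sqrt d(\log d)^{O(k)}}$, and Lu [Lu26] sharpens this for intersections of two. Patel and Vempala [PV26] learn polyhedra with a margin. The preprint [SA27] studies agnostic learning of compositions of halfspaces on the cube in time $2^{o(d)}$. We know of no earlier $2^{d^{1-\Omega(1)}}$ bound for general singular matrices under arbitrary distributions, even for three classes.

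### 1.3 Results

Throughout, inputs lie in $\mathbb Z^d\cap[-2^b,2^b]^d$ with $b\ge1$.

**Definition 1.1 (Separated corruption).** Let $C_1,\dots,C_K\subseteq[0,1]^r$ be known closed convex sets at pairwise Euclidean distance at least $\beta\in(0,1]$. Examples $(x,y)$ are i.i.d., with $x\sim D$, $y\in[0,1]^r$ and
$$u(x):=\mathbb E[y\mid x]\in C_{c(x)}.$$
Nothing else is assumed about the law of $y$, which may change with $x$.

For error $\epsilon$ put $L=\ln(2Kdbr/(\beta\epsilon))$. We write $O^*(f)$ for $f\cdot(KL)^{O(1)}$, with an absolute exponent.

**Theorem 1.2 (Every separated corruption).** Under Definition 1.1, for every $D$, there is an algorithm that with probability at least $9/10$ outputs a linear classifier of error at most $\epsilon$. Its sample size and running time are $\exp(O^*(\sqrt{db}))$.

**Theorem 1.3 (Coarse labels).** Suppose we observe a set $S\subseteq[K]$ that always contains $c(x)$, and that $\Pr[j\in S\mid x]\le1-\eta$ for all $x$ and $j\ne c(x)$. Then the same guarantee holds in time $\exp(O^*(\sqrt d))$, where $L$ is taken with $r=K$ and $\beta=\eta$.

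**Theorem 1.4 (Lower bound).** Fix a row-stochastic matrix $H$ with distinct rows, one of which is a convex combination of the others. There is $c_H>0$ such that the following holds for all large $d$. Any SQ algorithm that learns linear classifiers on $\{0,1\}^d$ under RCN with matrix $H$, to error $c_H/\sqrt d$ with probability $1/2$, makes $2^{c_H\sqrt d}$ queries or uses tolerance below $2^{-c_H\sqrt d}$.

A singular $3\times3$ stochastic matrix has collinear rows. So for a fixed known $H$, three classes and error $c_H/\sqrt d$ on the cube, the picture is complete.

| Matrix $H$ | Complexity |
|---|---|
| invertible | polynomial time (known) |
| singular, distinct rows | time $2^{\tilde O(\sqrt d)}$, SQ lower bound $2^{\Omega(\sqrt d)}$ |
| two equal rows | not identifiable |

Our algorithm uses individual examples, and we do not claim that it is an SQ algorithm.

### 1.4 Main Idea

The method of [APS26] finds a region on which all halfspaces are nearly constant, but it cannot choose their values. With corrupted labels this is not enough. A mixture of other classes can imitate the class $i$ that we currently predict, so a region that looks like class $i$ proves nothing. We must isolate a single class *different from $i$*, even when such points are rare and have tiny margin.

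We first find a subset where class $i$ is rare. The difficulty is to keep it rare while the other classes are separated from one another, since a second restriction may concentrate on the few remaining points of class $i$. We therefore continue only by *partitioning*, which preserves rarity in some part. A determinant potential shows that few rounds of partitioning bring all score differences to their full scale simultaneously. After that, a low-degree polynomial isolates a class. This is also why the exponent is polynomial in $K$.

### 1.5 Overview

- Chapter 2 relates Definition 1.1 to the usual models and fixes notation.
- Chapter 3 finds a subset that avoids a prescribed class.
- Chapter 4 isolates another class inside that subset.
- Chapter 5 proves Theorems 1.2 and 1.3.
- Chapter 6 proves Theorem 1.4.
- Chapter 7 lists what remains open.

## CHAPTER 2. MAIN PROBLEMS

### 2.1 Problem Hierarchy

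Take $y$ to be the indicator vector of the observed label or set. Definition 1.1 then contains the following problems from [Iak].

| Problem | $C_i$ | $\beta$ |
|---|---|---|
| RCN, known $H$ with distinct rows | $\{H_i\}$ | $\min(1,\min_{i\ne j}\lVert H_i-H_j\rVert)$ |
| Unknown, instance-dependent (Massart) noise with gap $\sigma$ | $\{u:u_i\ge u_j+\sigma\ \forall j\ne i\}$ | $\sigma$ |
| Coarse labels of Theorem 1.3 | $\{u:u_i=1,\ u_j\le1-\eta\ \forall j\ne i\}$ | $\eta$ |
| Positive and unlabeled examples, labeling probability at least $\eta$ | $\{0\}$ and $[\eta,1]$, with $r=1$ | $\eta$ |

The third row is the $\varepsilon(x)$-UB problem of [Iak], which contains the problems $\varepsilon$-UB and $\alpha(x)$-IP.

More generally, suppose each class may produce any law from a closed convex set of distributions on a finite alphabet. If two of these sets meet, the two classes cannot be told apart. Otherwise Definition 1.1 holds for some $\beta>0$. In this sense it covers every identifiable case.

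### 2.2 Conventions

We count real arithmetic, Gaussian sampling and projection onto a set $C_j$ at unit cost. Our linear programs have integer constraints. Rounding their objectives affects only constants.

We append a coordinate equal to $1$ to every input. Let $t_1,\dots,t_M$, with $M=\binom K2$, be the linear forms $(w_j-w_l)\cdot x$ for $j<l$. Their signs determine $c(x)$.

The domain is finite, so perturbing the biases makes all these forms nonzero on it without changing $c$. Their signs then define a feasible linear program. By Cramer's rule we may take integer weights with
$$\|x\|\le2^B,\qquad \|w_j-w_l\|\le 2^B,\qquad 1\le|t_l(x)|\le4^B,$$
where $B=C(Kdb)^2$ and $C$ is a large constant.

All sets of points are multisets of size at most $m$, and we assume $\ln\ln m=O^*(1)$. Our final choice of $m$ satisfies this. We write $\|f\|_Y=\max_{x\in Y}|f(x)|$ and $a(Y)=\sum_{x\in Y}a(x)$.

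**Definition 2.1 (Sampler).** A sampler is a randomized algorithm that receives an unlabeled set $X$ and returns a subset $Y$. It does not know $c$. It reaches a goal at *cost* $\kappa$ if it runs in time $e^\kappa\mathrm{poly}(m)$ and, with probability at least $e^{-\kappa}$, $Y$ meets the goal and $|Y|\ge e^{-\kappa}|X|$.

Costs add under composition. A sampler may guess one of $n$ options at cost $\ln n$.

### 2.3 Outlier Removal

The next lemma is a variant of the procedures in [Blu+98], [DV04].

**Lemma 2.2.** Let $V_1,\dots,V_n$ be positive semidefinite $N\times N$ matrices of trace at most $R$, and let $Q=2N\ln(1+R)$. In polynomial time we can keep at least half of them so that the following hold, where $\Sigma$ is $I$ plus the average of the kept matrices.

1. Every kept matrix has $\mathrm{tr}(\Sigma^{-1}V_i)\le Q$.
2. Suppose $\|w\|\le1$ and all the values $f_i=w^TV_iw$ are at least $1$. Let $F$ be the largest kept value. Then $w^T\Sigma w\le2F$, and at least a $1/(4Q)$ fraction of the kept values are at least $F/(4Q)$.

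*Proof.* Maintain $\Sigma'=I+\frac1n\sum_{\text{kept}}V_i$ and delete any $V_i$ with $\mathrm{tr}(\Sigma'^{-1}V_i)>Q$. A deletion multiplies $\det\Sigma'$ by at most $e^{-Q/n}$. Since $\ln\det\Sigma'$ stays in $[0,N\ln(1+R)]$, there are at most $n/2$ deletions. As $\Sigma\succeq\Sigma'$, item 1 follows.

Let $\bar f$ be the average kept value. Then $w^T\Sigma w\le1+\bar f\le2\bar f\le 2F$, and item 1 gives $F\le2Q\bar f$. If a fraction $p$ of the values are at least $F/(4Q)$, then $F/(2Q)\le\bar f\le F/(4Q)+pF$. □

Put $\Gamma=32MBd^M$, so that $\ln\Gamma=O^*(1)$.

**Corollary 2.3 (Taming).** Let $1\le k\le M$. At cost $O^*(1)$ we can always keep a subset $Z$ of at least half of the points with the following property. For every product $f$ of $k$ of the forms $t_l$, at least a $1/\Gamma$ fraction of $Z$ has $|f|\ge\|f\|_Z/\Gamma$.

*Proof.* Apply Lemma 2.2 to $v_xv_x^T$ with $v_x=2^{kB}x^{\otimes k}$. We have $f(x)=w\cdot v_x$ for some $\|w\|\le1$, and $|f|\ge1$. Also $4Q\le\Gamma$. □

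## CHAPTER 3. EXCLUDING A CLASS

In this chapter we find a subset that lies almost entirely on a prescribed side of an unknown hyperplane. We first do this with a margin, and then remove the margin.

### 3.1 Gaussian Caps

Random caps were used for low-rank matrices in [Rot14] and for learning in [APS26]. We need the following form.

**Lemma 3.1.** Let $Z$ lie in the unit ball, let $\|w\|\le1$ and let $\lambda\ge1$. There are a polynomial-time sampler and a function $\pi:[-1,1]\to[e^{-O(\lambda)},1]$ with
$$\pi(s')\ge e^{\lambda(s'-s)}\pi(s)\qquad\text{for } s'\ge s,$$
such that the following holds. If $a\le1$ and $\sum_{x\in Z}a(x)\pi(w\cdot x)\ge p|Z|>0$, then with probability at least $p^2e^{-\lambda}/4$ the output $Y$ has $a(Y)\ge p|Z|/2$.

*Proof.* Draw $g\sim\mathcal N(0,I)$ and independent $\xi_x\sim\mathcal N(0,1)$. Keep $x$ if
$$g\cdot x+\sqrt{1-\|x\|^2}\,\xi_x\ge2\sqrt\lambda.$$
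Suppose first that $g\sim\mathcal N(\sqrt\lambda w,I)$. Then $x$ is kept with probability $\pi(w\cdot x)$, where $\pi(s)=\Pr[\mathcal N(0,1)\ge\sqrt\lambda(2-s)]$. The Gaussian hazard rate at $z$ is at least $z$, so $(\ln\pi)'\ge\lambda$.

We have $\mathbb E\,a(Y)\ge p|Z|$ and $a(Y)\le|Z|$. So the desired event has probability at least $p/2$ under the shifted law. The likelihood ratio of the two laws of $g$ has second moment at most $e^\lambda$, and Cauchy–Schwarz gives the claim. □

### 3.2 Purification with a Margin

**Lemma 3.2.** Let $X$ lie in the unit ball of $\mathbb R^n$ with $n\le d+1$, and let $\|w\|\le1$. Suppose at least $\gamma|X|$ points have $w\cdot x\ge\gamma$, and $\ln(1/\gamma),\ln(1/\delta)=O^*(1)$. At cost $O^*(\sqrt d)$ we can find a subset in which all but a $\delta$ fraction have $w\cdot x>0$.

*Proof.* Write $t=w\cdot x$, $G=\{t\ge\gamma\}$, $\tau_j=2^{-j}$, $\rho_j=\gamma\tau_j/2$ and
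$$a_j=\mathbb 1_G-\rho_j-\gamma^{-2}\,\mathbb 1(t<-\tau_j).$$
Then $a_0(X)\ge\gamma|X|/2$. Round $j$ starts from a set with positive $a_j$-score. It either finishes, or produces a set whose $a_{j+1}$-score is smaller by a factor of at most $e^{O^*(\sqrt d)}$. The sampler guesses the number of rounds.

Apply Lemma 2.2 repeatedly to the matrices $xx^T/\gamma^2$. This splits the set into at most $1+\log_2m$ parts, with $Q=2n\ln(1+\gamma^{-2})$. Guess the part $Z$ of largest score. Since $a_j(Z)>0$, at least a $\rho_j$ fraction of $Z$ lies in $G$, and at most a $\gamma^2$ fraction has $t<-\tau_j$.

Let $\sigma^2=\gamma^2+\mathbb E_Zt^2$. The vectors
$$\hat x=\frac{\Sigma^{-1/2}x}{\gamma\sqrt Q},\qquad\hat w=\frac{\gamma\,\Sigma^{1/2}w}{\sigma}$$
have norm at most $1$, and $\hat w\cdot\hat x=t/(\sigma\sqrt Q)$. Apply Lemma 3.1 to them with $\lambda=A\sqrt Q$, where $A=8\ln(8/(\gamma^4\delta))$. Regard $\pi$ as a function of $t$. It grows by a factor of at least $e^{A\Delta/\sigma}$ when $t$ grows by $\Delta$. There are three cases.

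*Case 1: $\sigma>4\max(\tau_j,\gamma)$.* Here $\mathbb E_Zt^2\ge15\sigma^2/16$. The ranges $t<-\tau_j$, $-\tau_j\le t<0$ and $0\le t<\sigma/4$ each contribute at most $\sigma^2/16$. As $t^2\le1$, at least a $\gamma^2$ fraction of $Z$ has $t\ge\sigma/4$.

*Case 2: $\sigma\le4\gamma$ and $\tau_j\le\gamma$.* Every point of $G$ has $t\ge\sigma/4$. We stop at the first $j$ with $\tau_j\le\gamma$, so these points form a fraction at least $\rho_j\ge\gamma^2/4$.

In both cases take $a=1-\mathbb 1(t\le0)/\delta$. Then
$$\sum_Za\pi\ \ge\ \pi(\sigma/4)\left(\gamma^2/4-e^{-A/4}/\delta\right)|Z|\ \ge\ \pi(\sigma/4)\,\gamma^2|Z|/8.$$
Lemma 3.1 gives a large set with $a(Y)>0$, which is the goal.

*Case 3: $\tau_j>\gamma$ and $\sigma\le4\tau_j$.* Points of $G$ have $\pi\ge\pi(\gamma)$, and all others have $\pi\le\pi(\gamma)$. Points with $t<-\tau_{j+1}$ have $\pi\le e^{-A/8}\pi(\gamma)$. Since $\rho_{j+1}\ge\gamma^2/4$,
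$$\sum_Za_{j+1}\pi\ \ge\ \pi(\gamma)\left(\rho_j-\rho_{j+1}-\gamma^{-2}e^{-A/8}\right)|Z|\ \ge\ \pi(\gamma)\rho_{j+1}|Z|/2.$$
Lemma 3.1 and $|Z|\ge a_j(Z)$ give the set for the next round.

There are $O(\log(2/\gamma))$ rounds, each of cost $O^*(\sqrt d)$. □

### 3.3 Removing the Margin

We show that a sum of few points from a halfspace lies in the cones of many disjoint groups of points. Trading lucky examples against a counting bound also appears in [PV26] and [HMST24]. The encoding step is in the spirit of [ALWZ21].

**Theorem 3.3.** Let $t$ be one of the forms $\pm t_l$, and suppose at least $\epsilon_0|X|$ points have $t>0$. If $\ln(1/\epsilon_0),\ln(1/\delta)=O^*(1)$, then at cost $O^*(\sqrt{db})$ we can find a subset in which all but a $\delta$ fraction have $t>0$.

*Proof.* **Groups.** For $z\ne0$, repeatedly use linear programming to find a set $T$ of linearly independent unused points with
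$$z=\sum_{x\in T}\lambda_xx,\qquad\lambda_x>0,$$
until none exists. Fix a deterministic rule for this, and let $U(z)$ be the union of these groups. By Carathéodory's theorem, $z$ is not in the cone of $X\setminus U(z)$. So every way of writing $z$ as a sum of points of $X$ uses a point of $U(z)$.

**Counting.** Put $n=|X|$, $k=\lceil\sqrt{db}\rceil$, $N=(2k2^b+1)^d$ and $\alpha=\epsilon_0/(k(2N)^{1/k})$. Then $\ln(1/\alpha)=O^*(\sqrt{db})$.

For a $k$-tuple of points and nonempty $I\subseteq[k]$, let $z_I=\sum_{i\in I}x_i$. Its last coordinate is positive, so $z_I\neq0$. Call the tuple *light* if $|U(z_I)|\le\alpha n$ for every $I$.

A light tuple can be encoded as follows. Record $z_{[k]}$. Then record a position $i$ with $x_i\in U(z_{[k]})$, and the rank of $x_i$ in that set. Subtract $x_i$ and continue with the other positions. So the number of light tuples is at most
$$N\,k!\,(\alpha n)^k\le(\epsilon_0n)^k/2.$$
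Hence at least $(\epsilon_0n)^k/2$ tuples consist of points with $t>0$ and are not light. The sampler guesses a tuple and a set $I$. With probability at least $\epsilon_0^k2^{-k-1}$, the vector $z=z_I$ has $t(z)\ge1$ and at least $\alpha n/d$ groups.

**Creating a margin.** Let $\mu_T=\max_{x\in T}|\lambda_xt(x)|$. The at most $d$ numbers $\lambda_xt(x)$ sum to $t(z)\ge1$. So $\mu_T\ge1/d$, and some $x\in T$ has $\lambda_xt(x)\ge\mu_T/d$.

By Cramer's rule $\lambda_x\le2^B$. Apply Lemma 2.2 to
$$V_T=d^24^B\sum_{x\in T}\lambda_x^2xx^T,$$
which gives $Q=O(dB)$. Write $t(x)=2^Bw\cdot x$ with $\|w\|\le1$, and let $\sigma^2=w^T\Sigma w$. We have $1\le w^TV_Tw\le d^3\mu_T^2$. By item 2, a $1/(4Q)$ fraction of the kept groups have $\mu_T\ge\sigma/\sqrt{8Qd^3}$.

For $x$ in a kept group put
$$\hat x=\frac{d2^B\lambda_x\Sigma^{-1/2}x}{\sqrt Q},\qquad\hat w=\frac{\Sigma^{1/2}w}{\sigma}.$$
These have norm at most $1$, and $\hat w\cdot\hat x=d\lambda_xt(x)/(\sigma\sqrt Q)$ has the sign of $t(x)$. At least a $1/(4Qd)$ fraction of the kept points have $\hat w\cdot\hat x\ge1/(Q\sqrt{8d^3})$. Now apply Lemma 3.2 with $\gamma=1/(4Qd^2)$. □

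This is the only step whose cost is more than polylogarithmic in $b$.

## CHAPTER 4. ISOLATING A CLASS

Each form $t_l$ is close to its maximum on a noticeable part of a tamed set. But these parts may be disjoint, and each form may be exponentially small where the others are large. In this chapter we make all forms large together, without letting a rare set become common.

### 4.1 A Small Product Has a Small Factor

The passage from "most points" to "all points" below is analogous to a lemma of Gavinsky and Lovett [GL14].

**Lemma 4.1.** Suppose $\|t_1\cdots t_M\|_X\le F$, and let $\theta_1,\dots,\theta_M>0$ satisfy $\prod_l\theta_l\ge F(2\Gamma^2)^M$. At cost $\kappa_0=O^*(\sqrt d)$ we can find $Y$ with $\|t_l\|_Y\le\theta_l$ for some $l$. The sampler does not need $F$ or the $\theta_l$.

*Proof.* Let $F_j=F\prod_{l\le j}(2\Gamma^2/\theta_l)$. Step $j$, for $j=1,\dots,M-1$, starts from a set on which $|t_j\cdots t_M|\le F_{j-1}$. It either finishes or produces a set on which $|t_{j+1}\cdots t_M|\le F_j$. This suffices because $F_{M-1}\le\theta_M$. The sampler guesses where to stop.

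Tame the set with $k=1$, obtaining $Z$. If $\|t_j\|_Z\le\theta_j$, stop. Otherwise, after changing the sign of $t_j$ if needed, a $1/(2\Gamma)$ fraction of $Z$ has $t_j\ge\|t_j\|_Z/\Gamma$.

Write $t_j(x)=w\cdot v_x$ as in Corollary 2.3, and let $\sigma^2=w^T\Sigma w$. Put $\hat x=\Sigma^{-1/2}v_x/\sqrt Q$ and $\hat w=\Sigma^{1/2}w/\sigma$. Then $\hat w\cdot\hat x=t_j/(\sigma\sqrt Q)$, and $\sigma\sqrt Q\le\Gamma\|t_j\|_Z$. So the number $h=\|t_j\|_Z/(\Gamma\sigma\sqrt Q)$ lies in $[\Gamma^{-2},1]$.

Apply Lemma 3.2 to the points $(\hat x,1)/\sqrt2$ and the vector $(\hat w,-h/2)/\sqrt2$, with $\gamma=1/(4\Gamma^2)$ and $\delta=1/(4\Gamma)$. All but a $\delta$ fraction of the output have $t_j>\theta_j/(2\Gamma)$. On those points $f=t_{j+1}\cdots t_M$ satisfies $|f|\le2\Gamma F_{j-1}/\theta_j$.

Now tame with $k=M-j$. The exceptions form at most a $1/(2\Gamma)$ fraction of the result. So some other point has $|f|\ge\|f\|/\Gamma$, and therefore $\|f\|\le F_j$. □

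### 4.2 Range Reduction by Partitioning

The set found by Lemma 4.1 may miss all the points we care about. We use it only as an auxiliary object. Either it is thin, and becomes one part of a partition, or it is wide, and teaches us a lot about the unknown form. This adapts the rank-halving argument of Nisan and Wigderson [NW95], with a log-determinant in place of the rank.

Put $J=\lceil\log_2(12dB)\rceil$ and $\Lambda=(3d)^J$. Then $\ln\Lambda=O^*(1)$ and $2\Lambda\le2^B$.

**Lemma 4.2.** Assume the hypotheses of Lemma 4.1, with every $\theta_l\ge2^{-B}$. Let $a\le1$ be any function with $a(X)>0$. For some $\kappa=O^*(\sqrt d)$, a sampler that knows neither $a$ nor the $\theta_l$ runs in time $e^\kappa\mathrm{poly}(m)$ and, with probability at least $e^{-\kappa}$, returns $Y$ with
$$a(Y)\ge e^{-\kappa}a(X)\qquad\text{and}\qquad\|t_l\|_Y\le\Lambda\theta_l\ \text{ for some }l.$$

*Proof.* **State.** Write $t_l(x)=\omega_l\cdot x$, and define $\Phi(U,V)=\ln\det(I+V^{-1}U)$. We keep a current set $Y$ and, for each $l$, matrices $U_l\succeq0$ and $V_l\succ0$. After the pair for $l$ has been updated $n_l$ times, we will have
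$$xx^T\preceq U_l\ \ (x\in Y),\qquad\omega_l^TV_l\omega_l\le(3d)^{2n_l}\theta_l^2,\qquad\Phi(U_l,V_l)\le2^{-n_l}\,6dB.\tag{4.1}$$
Initially $Y=X$, $U_l=4^BI$ and $V_l=16^{-B}I$.

Stop when some $n_l$ reaches $J$. Then $\Phi(U_l,V_l)<\ln2$, so $U_l\preceq V_l$. By (4.1), $t_l(x)^2\le\Lambda^2\theta_l^2$ on $Y$, as required.

**Two updates.** For $Y'\subseteq Y$, compute points $x_1,\dots,x_k\in Y'$, with $k\le d$, such that every point of $Y'$ is a combination of them with coefficients in $[-2,2]$. Such a barycentric spanner can be found in polynomial time [AK08]. Let $P=\frac1d\sum_jx_jx_j^T$. Then
$$P\preceq U_l,\qquad\omega_l^TP\omega_l\le\|t_l\|_{Y'}^2,\qquad xx^T\preceq4d^2P\ \ (x\in Y').$$
Call $Y'$ *thin for $l$* if $\Phi(P,2V_l)\le\frac12\Phi(U_l,V_l)$. The sampler can test this.

- If $Y'$ is thin for $l$, we may replace $(Y,U_l,V_l)$ by $(Y',4d^2P,8d^2V_l)$. The new potential is $\Phi(P,2V_l)$, so (4.1) is preserved.
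- If $Y'$ is not thin for $l$ and $\|t_l\|_{Y'}\le\theta_l$, we may replace $V_l$ by $2V_l+P$. This preserves (4.1), because
$$\Phi(U_l,2V_l+P)\le\ln\det(2V_l+2U_l)-\ln\det(2V_l+P)=\Phi(U_l,V_l)-\Phi(P,2V_l).$$

Shrinking $Y$ preserves (4.1) for all other forms.

**A round.** Start with $Z=Y$. Run the sampler of Lemma 4.1 on $Z$ in a batch of $\lceil e^{\kappa_0}\ln(2m+2)\rceil$ trials. If some output has size at least $e^{-\kappa_0}|Z|$ and is thin for some form, declare it a part, remove it from $Z$ and run a new batch. Stop when $Z$ is empty or a batch has no such output.

The hypothesis of Lemma 4.1 passes to subsets. So with probability at least $1/2$, every batch contains a successful trial.

We have split $Y$ into at most $e^{\kappa_0}\ln m+1$ thin parts and a remainder $Z$. Guess the piece with the largest value of $a$.

- If it is a thin part, make the first update.
- If it is $Z$, guess a successful trial of the last batch and its index $l$. That output is large, so it is not thin. Make the second update and set $Y=Z$.

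A round loses a factor $e^{O^*(\sqrt d)}$ in probability and in $a(Y)$. There are at most $MJ$ rounds. □

### 4.3 A Common Scale

Put $\rho=1/(4\Gamma(2B+1)^M)$ and $R=\Lambda\Gamma(8\Lambda\Gamma^2)^M$. Both $\ln(1/\rho)$ and $\ln R$ are $O^*(1)$.

**Theorem 4.4.** Let $E\subseteq X$ be an unknown set with $|E|\le\delta|X|$, where $\delta>0$. At cost $O^*(\sqrt d)$ we can find $Y$ for which there are $\tau_1,\dots,\tau_M>0$ such that:

1. $\|t_l\|_Y\le R\tau_l$ for all $l$;
2. at least a $\rho$ fraction of $Y$ has $|t_l|\ge\tau_l$ for all $l$ simultaneously;
3. $|E\cap Y|\le(2\delta/\rho)|Y|$.

*Proof.* Tame $X$ with $k=M$, obtaining $X'$, and let $F=\|t_1\cdots t_M\|_{X'}$. Sort the points with $|t_1\cdots t_M|\ge F/\Gamma$ by the dyadic ranges of their $M$ values. Some cell $G$ has at least $4\rho|X'|$ points, all with $\tau_l\le|t_l|<2\tau_l$ for every $l$. Here $\tau_l\ge1$ and $F\le\Gamma2^M\prod_l\tau_l$.

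Let
$$a=\mathbb 1_G-\rho-\frac{\rho}{2\delta}\mathbb 1_E.$$
Then $a(X')\ge2\rho|X'|$, and every set with positive score satisfies items 2 and 3.

Apply Lemma 4.2 once for each $l_0\in[M]$, each time to the previous output. Use
$$\theta_{l_0}=R\tau_{l_0}/\Lambda,\qquad\theta_l=\tau_l/(2\Lambda)\ \ (l\ne l_0).$$
These satisfy $\prod_l\theta_l\ge F(2\Gamma^2)^M$. The output has positive score, so it meets $G$. Hence $\|t_l\|_Y\le\Lambda\theta_l=\tau_l/2$ is impossible for $l\ne l_0$, and we must have $\|t_{l_0}\|_Y\le R\tau_{l_0}$.

After $M$ applications item 1 holds. The size bound follows from $|Y|\ge a(Y)$. □

### 4.4 The Isolating Polynomial

We now use Newman's polynomials [New64], as in [BRS95], [KS08].

**Theorem 4.5 (Isolation).** Let $i\in[K]$, and suppose at least $\epsilon_0|X|$ points have $c(x)\ne i$. Let $\zeta\in(0,1)$, with $\ln(1/\epsilon_0),\ln(1/\zeta)=O^*(1)$. At cost $\kappa=O^*(\sqrt{db})$ we can find $Y$ with the following property. There are a class $j\ne i$ and a polynomial $\phi$ of degree $\Delta=O^*(1)$ such that $0\le\phi\le1$ on $Y$ and
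$$\sum_{x\in Y}\phi(x)\Big(\mathbb 1(c(x)=j)-\zeta^{-1}\mathbb 1(c(x)\ne j)\Big)\ge e^{-\kappa}|X|.\tag{4.2}$$
If we drop the requirement $j\ne i$, this holds for every nonempty $X$ with $\kappa=O^*(\sqrt d)$.

*Proof.* Set, in this order,
$$\nu=R^{-2M},\quad n=\lceil\log_2(1/\nu)\rceil,\quad h=M+\lceil\log_2(12/(\zeta\rho))\rceil,$$
$$s=4(n+1)h,\quad\omega=R^{-3sM},\quad\delta=2^{-M}\zeta\rho^2\omega/24.$$
Then $\ln(1/\delta)=O^*(1)$.

Some form $t=(w_l-w_i)\cdot x$ is positive on an $\epsilon_0/K$ fraction of $X$. Apply Theorem 3.3 to it, and let $E$ be the points of class $i$. They have $t<0$, so they form at most a $\delta$ fraction of the output. For the last sentence of the theorem, skip this step and take $E=\emptyset$.

Next apply Theorem 4.4 to get $Y$. Put $v_l=t_l/(R\tau_l)\in[-1,1]$. Define
$$p(v)=\prod_{k=0}^n\Big(\frac{v+2^{-k}}2\Big)^h,\qquad\phi_\sigma=\prod_{l=1}^Mv_l^{2s}\,p(\sigma_lv_l)^2\quad\text{for }\sigma\in\{\pm1\}^M.$$
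Each $\phi_\sigma$ has degree $O^*(1)$ and lies in $[0,1]$ on $Y$.

For $v\in[\nu,1]$, some $2^{-k}$ lies in $[v,2v)$, so $|p(-v)|\le3^{-h}p(v)$. Let $\sigma(x)$ be the sign pattern of $x$ and let $W(x)=\phi_{\sigma(x)}(x)$. We have three estimates.

- If all $|v_l|\ge1/R$, then $W(x)\ge\omega$.
- If all $|v_l|\ge\nu$, then $\sum_{\sigma\ne\sigma(x)}\phi_\sigma(x)\le2^M9^{-h}W(x)$.
- If some $|v_l|<\nu$, then every $\phi_\sigma(x)\le\nu^{2s}\le2^{-h}\omega$.

Call a pair $(\sigma,x)$ *correct* if $x\notin E$ and $\sigma=\sigma(x)$, and give every pair the weight $\phi_\sigma(x)$. By items 2 and 3 of Theorem 4.4, the correct pairs have total weight $\Omega\ge\rho\omega|Y|/2$. The other pairs have total weight at most
$$2^M9^{-h}\Omega+2^{M-h}\omega|Y|+2^M|E\cap Y|\le\zeta\Omega/2,$$
since each term is at most $\zeta\Omega/6$.

So for some $\sigma$, the correct weight minus $\zeta^{-1}$ times the other weight is at least $2^{-M-1}\Omega$. This pattern is realized by a point outside $E$. It therefore determines a class $j$, which differs from $i$ in the first version. Take $\phi=\phi_\sigma$. □

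## CHAPTER 5. OVERALL ALGORITHM

We first recover almost all true labels of a large sample, and then extract a linear classifier.

### 5.1 Reduction to Labeling the Sample

A linear classifier is determined by $M$ halfspaces. By the usual uniform convergence bound [BEHW89], for some $m_0=O(K^2d\log(Kd/\epsilon)/\epsilon)$, with probability $0.99$ every linear classifier consistent with $m_0$ clean examples has error at most $\epsilon$.

Put $\epsilon'=1/(100m_0)$. Suppose we label a sample of $m\ge m_0$ points with at most $\epsilon'm$ mistakes. Choose $m_0$ of its positions uniformly at random. The chosen points are i.i.d. from $D$, and with probability $0.99$ all their labels are right. Linear programming then gives a consistent classifier. So it suffices to label the sample.

### 5.2 Separated Corruptions

Let $\Pi_j$ be the projection onto $C_j$. Take $\kappa$ and $\Delta$ from Theorem 4.5 with $\epsilon_0=\epsilon'/K$ and $\zeta=\beta^2/(4r)$. Put
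$$\theta=\frac{\beta^2\epsilon'e^{-\kappa}}{8K},\qquad T=\lceil r/\theta\rceil+1,\qquad n_1=\lceil e^\kappa\ln(100T)\rceil.$$
For a set $Y$, let $\mathcal P(Y)$ be the polytope of vectors in $[0,1]^Y$ given by polynomials of degree at most $\Delta$. Its dimension is at most $N=(d+1)^\Delta$, so it has at most $(2m)^N$ vertices.

The algorithm keeps an estimate $\psi(x)$ of $u(x)$ for every sample point, and improves it as in multicalibration [HKRR18].

> **Algorithm 1: Label$(\{(x,y)\}_1^m)$**
>
> Set $\psi=0$ and repeat:
> 1. Give each point the label $i$ whose set $C_i$ is nearest to $\psi(x)$. Let $X_i$ be the points labeled $i$.
> 2. For each nonempty $X_i$, run the sampler of Theorem 4.5 on it $n_1$ times.
> 3. For each output $Y$ and each class $j$, find a vertex $\phi\in\mathcal P(Y)$ maximizing $\sum_Y\phi\,g_j$, where $g_j=\|y-\psi\|^2-\|y-\Pi_j\psi\|^2$.
> 4. If the best value is below $\theta m$, return the labels. Otherwise, for the best choice, set $\psi\leftarrow\psi+\phi\,(\Pi_j\psi-\psi)$ on $Y$.

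*Proof of Theorem 1.2.* **Termination.** By convexity, each update lowers $\sum\|y-\psi\|^2$ by at least $\theta m$. This sum starts at no more than $rm$, so there are at most $T$ rounds.

**Concentration.** Fix the points $x$ and all random bits. The observations influence $\psi$ only through the choices made in step 4. In each round there are at most $K^2n_1(2m)^N$ possible choices.

Fix a sequence of choices and one candidate for the next choice. Then $\psi$, $Y$, $j$ and $\phi$ do not depend on the observations. The terms $\phi g_j$ are independent and bounded by $r$, with means $\phi\bar g_j$, where
$$\bar g_j=\|u-\psi\|^2-\|u-\Pi_j\psi\|^2.$$
By Hoeffding's inequality their sum is within $\theta m$ of its mean, except with probability $2e^{-\theta^2m/(2r^2)}$. Take $m=\mathrm{poly}(r,1/\theta,N,K,\ln n_1,m_0)$. A union bound makes this hold for all sequences and candidates, with probability $0.99$.

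**Progress.** Suppose more than $\epsilon'm$ labels are wrong. Then some $X_i$ contains at least $\epsilon'm/K$ points of other classes. Except with probability $1/(100T)$, one of the runs on $X_i$ gives a set $Y$, a class $j\ne i$ and a polynomial $\phi$ satisfying (4.2).

On $X_i$, the estimate $\psi$ is at least as close to $C_i$ as to $C_j$. So its distance from $C_j$ is at least $\beta/2$. If $c(x)=j$, then $u\in C_j$, and the projection inequality gives
$$\bar g_j\ge\|\psi-\Pi_j\psi\|^2\ge\beta^2/4.$$
At all other points $\bar g_j\ge-r$. By (4.2),
$$\sum_Y\phi\,\bar g_j\ge\frac{\beta^2}4e^{-\kappa}|X_i|\ge2\theta m.$$
Some vertex of $\mathcal P(Y)$ does at least as well, and its observed value is at least $\theta m$. So the algorithm does not stop in this round.

Hence the returned labels have at most $\epsilon'm$ mistakes. Together with Section 5.1, the total failure probability is below $1/10$. Both $m$ and the running time are $\exp(O^*(\sqrt{db}))$. □

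### 5.3 Coarse Labels

With coarse labels any class can be verified directly, so Theorem 3.3 is not needed.

*Proof of Theorem 1.3.* Put $\zeta=\eta\epsilon'/4$, and use the last sentence of Theorem 4.5, with $\kappa=O^*(\sqrt d)$. Let $Z$ be the set of points that are still unlabeled. Put $T=\lceil2e^\kappa/\epsilon'\rceil$ and $n_1=\lceil e^\kappa\ln(100T)\rceil$.

While $|Z|>\epsilon'm/2$, run the sampler on $Z$ for $n_1$ trials. Over the outputs $Y$, the classes $j$ and the vertices $\phi\in\mathcal P(Y)$, maximize
$$\sum_Y\phi(x)\big(\zeta-\mathbb 1(j\notin S)\big).$$
Points of class $j$ always have $j\in S$. So if some trial succeeds, (4.2) shows that the maximum is at least $\zeta e^{-\kappa}|Z|$.

Averaging over $s\in(0,1]$, some level set $Y'=\{\phi\ge s\}$ has
$$\zeta|Y'|-\#\{x\in Y':j\notin S\}\ge\zeta e^{-\kappa}|Z|.$$
Label $Y'$ with $j$ and remove it from $Z$. Since $|Y'|\ge e^{-\kappa}|Z|$, there are at most $T$ rounds.

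Put $\theta=\eta\epsilon'/(4T)$. Repeat the union bound of Section 5.2, with at most $m$ further choices per round for the level set. For $m=\exp(O^*(\sqrt d))$, with probability $0.99$ every possible count $\#\{x\in Y':j\notin S\}$ is within $\theta m$ of its mean.

A point of another class has $j\notin S$ with probability at least $\eta$. So $Y'$ contains at most $(\zeta|Y'|+\theta m)/\eta$ mistakes. Summing over the rounds gives at most $\epsilon'm/2$ mistakes. At most $\epsilon'm/2$ points remain, and we label them arbitrarily. □

## CHAPTER 6. A STATISTICAL QUERY LOWER BOUND

An SQ algorithm may ask for $\mathbb E\,\varphi(x,y)$, for any $\varphi$ with values in $[-1,1]$, and receives it up to its tolerance.

As in [Dia+25a], we let one class imitate a mixture of the others. We hide the mixture in the residue of a subset sum. The use of a guessed quotient comes from Sherstov [She21], and the second-moment analysis of subset sums from Impagliazzo and Naor [IN96].

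### 6.1 The Construction

Renumber the classes so that $H_K=\sum_{j<K}\alpha_jH_j$ is a convex combination with $\alpha_1>0$. Take a prime $p\in[2^{n/2},2^{n/2+1}]$ and a uniformly random $a\in\{0,\dots,p-1\}^n$.

An instance is a pair $(z,q)\in\{0,1\}^n\times\{0,\dots,n-1\}$. We write $q$ in binary and represent the pair by all monomials of degree at most two in its bits. This fits in $\{0,1\}^d$ for some $n=\Theta(\sqrt d)$.

Let $\ell=a\cdot z-pq$. The scores
$$-(\ell-j)^2\quad(j<K),\qquad(\ell-\tfrac12)(\ell-K+\tfrac12)\quad(j=K)$$
are linear in this representation. They give class $\ell$ if $1\le\ell<K$, and class $K$ otherwise.

Let $D_a$ be proportional to
$$\mu_a(z,q)=\frac p{n2^n}\sum_{j<K}\alpha_j\,\mathbb 1(a\cdot z\equiv j\bmod p),$$
with labels corrupted by $H$. Under the null distribution $D_0$, the pair $(z,q)$ is uniform and the label is drawn independently from $H_K$.

### 6.2 Indistinguishability

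In this section, constants may depend on $H$.

**Lemma 6.1.** For each query $\varphi$, with probability $1-O(2^{-n/4})$ over $a$,
$$|\mathbb E_{D_a}\varphi-\mathbb E_{D_0}\varphi|=O(2^{-n/8}).$$

*Proof.* Regard $\varphi(z,q)$ as a vector indexed by the observed label. Let $f_0(z)$ be the average over $q$ of $\varphi(z,q)\cdot H_K$, and let $f_j(z,q)=\varphi(z,q)\cdot(H_j-H_K)$. Then $|f_j|\le2$ and $\sum_j\alpha_jf_j=0$. Using the last identity, the integral of $\varphi$ against $\mu_a$ equals $A+\sum_j\alpha_jB_j$, where
$$A=\frac p{2^n}\sum_zf_0(z)\sum_j\alpha_j\mathbb 1(a\cdot z\equiv j),$$
$$B_j=\frac p{n2^n}\sum_{z,q}f_j(z,q)\big(\mathbb 1(a\cdot z=pq+j)-\mathbb 1(a\cdot z=pq+1)\big).$$

For distinct nonzero $z$, the residues of $a\cdot z$ are uniform and pairwise independent. So $\mathbb EA=\mathbb E_{D_0}\varphi+O(2^{-n})$ and $\mathrm{Var}\,A\le p/2^n$. The same estimates with $\varphi\equiv1$ control the total mass of $\mu_a$.

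Fix $j$. Let $F_z(s)=\sum_qf_j(z,q)\mathbb 1(s=pq+1)$ and
$$\xi_z=F_z(a\cdot z-j+1)-F_z(a\cdot z),$$
so that $B_j=\frac p{n2^n}\sum_z\xi_z$. We have $|\xi_z|\le2$, and $\xi_z=0$ unless $a\cdot z\equiv1$ or $j$. Thus $\xi_0=0$ and $\mathbb E\xi_z^2\le8/p$.

Take distinct nonzero $z,z'$. By symmetry, assume $z_i=1$ and $z_i'=0$ for some $i$. Then $\xi_{z'}$ does not depend on $a_i$. With $s=a\cdot(z-e_i)$, the average of $\xi_z$ over $a_i$ telescopes to
$$\frac1p\sum_{k=1}^{j-1}\big(F_z(s-k)-F_z(s+p-k)\big).$$
This is at most $4/p$ in absolute value, and it vanishes unless $s\bmod p\in\{2,\dots,j\}$. There are three cases.

- If $z=e_i$, then $s=0$, so $\mathbb E\,\xi_z\xi_{z'}=0$.
- If $z-e_i=z'$, then $|\mathbb E\,\xi_z\xi_{z'}|\le16/p^2$. There are at most $n2^n$ such ordered pairs.
- Otherwise $s$ and $a\cdot z'$ are independent and uniform modulo $p$, so $|\mathbb E\,\xi_z\xi_{z'}|\le16K/p^3$.

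Summing gives
$$\mathbb EB_j^2=O(p/2^n+1/p)=O(2^{-n/2}).$$
Chebyshev's inequality, applied to $A$, to each $B_j$ and to the total mass, proves the lemma. □

### 6.3 From Testing to Learning

*Proof of Theorem 1.4.* Take an algorithm with at most $2^{n/8}$ queries, all of tolerance at least $2^{-n/9}$. Fix its random bits, answer its queries according to $D_0$, and let $h$ be its output. By Lemma 6.1, all these answers are valid for $D_a$, with probability $1-o(1)$ over $a$.

Let $v=H_1-H_K\ne0$, and consider one more query:
$$\varphi(x,y)=\tfrac12\,\mathbb 1(h(x)=1)\,(v_y-v\cdot H_K).$$
Its mean under $D_0$ is $0$. So with probability $1-o(1)$, its mean under $D_a$ is $O(2^{-n/8})$.

By pairwise independence, with probability $1-o(1)$ class $1$ has mass $(1+o(1))\alpha_1/n$ under $D_a$. If $h$ has error $\epsilon$, the mean of $\varphi$ under $D_a$ is therefore at least
$$\frac{\|v\|^2}2\Big(\frac{\alpha_1}{2n}-\epsilon\Big)-\epsilon.$$
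Hence $\epsilon=\Omega(1/n)$ with probability $1-o(1)$. Averaging over the random bits gives a vector $a$ on which the algorithm fails with probability more than $1/2$. Since $n=\Theta(\sqrt d)$, the theorem follows. □

## CHAPTER 7. FUTURE WORK AND OVERVIEW

For a fixed number of classes and inputs of polylogarithmic precision, every corruption with inverse-polynomial separation can be learned to inverse-polynomial error in time $2^{\tilde O(\sqrt d)}$. In the SQ model, exponent $\Omega(\sqrt d)$ is already needed for three classes with random noise. Two groups of questions remain.

The first concerns corruptions to which our lower bound does not apply. These include coarse labels, and singular matrices whose rows are in convex position, such as the $4\times4$ example in [Iak, Section 3.1]. Our algorithms cover them, but we do not know whether polynomial time is possible for fixed $K$.

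The second concerns the parameters. We have not optimized the power of $K$ in the exponent, and the bounds of [Dia+25b] suggest that it is at least one. The factor $\sqrt b$ comes only from Theorem 3.3. A version of that theorem with polylogarithmic dependence on $b$ would give the same improvement in Theorem 1.2.
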